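\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\Var}{Var}

\title{Monotone Bulk Convergence for Circular Ensembles\\ and a Martingale for Their Spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the number of eigenangles of an $N\times N$ Haar unitary matrix in an arc of length $2\pi s/N$ increases in the convex order with the dimension $N\ge s$. The same holds for the circular $\beta$-ensemble with any $\beta>0$. In particular, the gap probability and the number variance of an interval increase to their values for the $\mathrm{Sine}_\beta$ process. Behind this is an explicit one-dimensional diffusion without drift, whose coefficient depends only on $\beta$. When it is started from an integer $k\ge1$, its position on crossing the $N$th of a fixed family of lines has the law of the $k$th neighbour spacing in dimension $N$, for every $N\ge k$. Its final value has the law of the $k$th neighbour spacing of $\mathrm{Sine}_\beta$. The monotonicity can fail for a union of two intervals.
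\end{abstract}

\section{Introduction}

When the eigenangles of a Haar distributed unitary matrix are rescaled to have unit mean spacing, they converge to the sine point process. Cai \cite{Cai} bounded the speed of this convergence for counting functions in the $L^1$-Wasserstein distance $W_1$, obtaining the order $N^{-2}$ for the unitary group and $N^{-1}$ for the orthogonal and symplectic groups. Such estimates compare each dimension with the limit, but they do not say how one dimension compares with the next. We ask whether the convergence has a direction: does the number of points in a fixed interval become more spread out at every step from $N$ to $N+1$?

We begin with the ensembles. Fix $\beta>0$. The \textbf{circular $\beta$-ensemble} of dimension $N$ consists of angles $\theta_1,\dots,\theta_N\in[0,2\pi)$ with joint density proportional to
\begin{equation*}
\prod_{j<l}\left|e^{i\theta_j}-e^{i\theta_l}\right|^\beta .
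\end{equation*}
For $\beta=2$ these are the eigenangles of a Haar distributed matrix in the unitary group $\mathbb{U}_N$. The \textbf{bulk-scaled process}
\begin{equation*}
\mathfrak{X}_N:=\left\{\frac{N\theta_j}{2\pi}+Nl:\ 1\le j\le N,\ l\in\Z\right\}
\end{equation*}
is a stationary simple point process on $\R$ with intensity one. It converges in law to the \textbf{$\mathrm{Sine}_\beta$ process} $\mathfrak{X}_\infty$, which is also stationary and simple with intensity one \cite{KS,VV1,VV2}. For $\beta=2$ this is the sine point process.

For $1\le N\le\infty$, the \textbf{counting function} $\cN_N(s)$ is the number of points of $\mathfrak{X}_N$ in $(0,s]$. It has mean $s$. The \textbf{$k$th neighbour spacing} $T_{N,k}$ is the distance from a typical point of $\mathfrak{X}_N$ to the $k$th point on its right, that is, the $k$th positive point under the Palm distribution. Note that $T_{N,N}=N$.

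For integrable random variables, the \textbf{convex order} $X\lcx Y$ means that $\E\Phi(X)\le\E\Phi(Y)$ for every convex $\Phi:\R\to\R$. It is equivalent to
\begin{equation}\label{cx}
\E X=\E Y\quad\text{and}\quad \E(X-x)_+\le\E(Y-x)_+\ \text{ for all }x\in\R;
\end{equation}
see \cite[Section 3.A]{SS}. For integer-valued variables it is enough to check integers $x$. At $\beta=0$ the angles are independent and the count is binomial with parameters $N$ and $s/N$. A theorem of Hoeffding \cite{Hoe} shows that these laws increase in the convex order to the Poisson law. Our question is whether this remains true for interacting points.

The closest earlier comparison of two dimensions that we know is due to E.~Meckes and M.~Meckes \cite[Proposition 10]{MM}. For $\beta=2$, they show that the correlation functions of $\mathfrak{X}_{N'}$ dominate those of $\mathfrak{X}_N$ when $N$ divides $N'$. Their proof writes one kernel as an average of unitary conjugates of the other, so it uses both divisibility and the determinantal structure. For $\beta=1,2,4$, Forrester and Shen \cite{FS} show that the first correction to the generating function of $\cN_N(s)$ is $-\frac{s^2}{6\beta N^2}\frac{d^2}{ds^2}$ applied to the limit. Its sign agrees with a positive answer as $N\to\infty$. Johnston \cite{Joh} uses log-concavity to bound a single normalized gap by an exponential variable in the convex order. There are also exact descriptions for general $\beta$. Valk\'o and Vir\'ag describe the counts of $\mathrm{Sine}_\beta$ by a family of diffusions indexed by the length of the interval \cite{VV1}, and they couple all dimensions through one hyperbolic Brownian motion \cite{VV3}. Nikeghbali \cite{Nik} realizes the laws of the $T_{\infty,k}$ as those of order statistics of independent variables. As far as we know, none of these descriptions has been shown to order the dimensions.

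Our starting point is the description of the ensemble by its Pr\"ufer phase, which rests on the matrix model of Killip and Nenciu \cite{KN}. For $\gamma$ in the open unit disk and $x\in\R$, put
\begin{equation*}
g_\gamma(x):=x+\frac1\pi\arg(1-\gamma)-\frac1\pi\arg\left(1-\gamma e^{2\pi ix}\right),
\end{equation*}
with principal arguments. For $a>0$, let $\lambda_a$ be the law on the disk with density $\frac a\pi(1-|\gamma|^2)^{a-1}$.

\begin{proposition}\label{phase}
{\rm\cite[Theorem 1.9 and Section 2]{KS}} Let $U,\gamma_1,\gamma_2,\dots$ be independent, with $U$ uniform on $[0,1)$ and $\gamma_n$ of law $\lambda_{\beta n/2}$. For $0\le t\le1$, define
\begin{equation*}
X_1(t)=t,\qquad X_{n+1}(t)=t+g_{\gamma_n}(X_n(t)).
\end{equation*}
Then $\{2\pi t:\ 0\le t<1,\ X_N(t)\in U+\Z\}$ is a circular $\beta$-ensemble of dimension $N$.
\end{proposition}

In this paper we answer the question positively for every $\beta>0$ and every $N\ge s$, and we construct a martingale that carries the spacing laws of all dimensions. We first prove that the law of $X_N(t)$ satisfies an exact second order linear equation in which the arc length $t$ plays the role of time. Linear equations of a related kind are known for Selberg correlation integrals \cite{FR} and for the limiting phase diffusions \cite{QV,Nik}. At finite $N$, the second order coefficient of our equation is negative on a strip of width $t$ above each integer. Crossing that strip corresponds exactly to changing the dimension by one, and the sign of the coefficient gives the inequality. The strips of all dimensions then fit together into the state space of one diffusion.

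\section{Statement of the results}

Throughout, $\beta>0$ is fixed.

\begin{theorem}\label{counts}
If $0<s\le N<N'\le\infty$, then
\begin{equation*}
\cN_N(s)\lcx\cN_{N'}(s).
\end{equation*}
In particular, the gap probability $\Prob(\cN_N(s)=0)$, the variance of $\cN_N(s)$ and the exponential moments $\E e^{z\cN_N(s)}$, $z\in\R$, are nondecreasing in $N\ge s$ and are bounded by their values for $\mathrm{Sine}_\beta$.
\end{theorem}

For $0<t<1$ and $m\in\R$, define $\sigma(t,m)\ge0$ by
\begin{equation}\label{sigma}
\sigma^2(t,m):=\frac{4}{\pi\beta}\,\frac{\sin(\pi r)\sin(\pi(t-r))}{\sin(\pi t)},\qquad r=m-t\left\lfloor\frac mt\right\rfloor ,
\end{equation}
and set $\sigma(0,m)=0$. Let $B$ be a standard Brownian motion.

\begin{theorem}\label{martingale}
For each integer $k\ge1$, the equation
\begin{equation}\label{sde}
dM_u=\sigma(1-u,M_u)\,dB_u,\qquad 0\le u\le1,
\end{equation}
has a pathwise unique strong solution with $M_0=k$, and this solution is a martingale. For integers $N\ge k$, let
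\begin{equation*}
\tau_N:=\inf\{u\ge0:\ M_u\ge N(1-u)\}.
\end{equation*}
Then $\tau_N\uparrow1$, and
\begin{equation*}
M_{\tau_N}\overset{d}{=}T_{N,k}\quad\text{for every }N\ge k,\qquad M_1\overset{d}{=}T_{\infty,k}.
\end{equation*}
The sequence $(M_{\tau_N})_{N\ge k}$ is a martingale and a Markov chain whose transition kernels do not depend on $k$. In particular, $T_{N,k}\lcx T_{N',k}$ for $k\le N<N'\le\infty$.
\end{theorem}

Neither $N$ nor $k$ appears in \eqref{sde}: the rank of the spacing is the starting point, and the dimension determines the stopping time. The theorem identifies the law of each spacing separately. It makes no assertion about their joint law as $k$ varies.

Applying Theorem \ref{counts} to the complementary arc gives a statement about the limit process alone.

\begin{corollary}\label{length}
For all $s>0$ and all integers $k\ge1$,
\begin{equation*}
\cN_\infty(s)+1\lcx\cN_\infty(s+1)\qquad\text{and}\qquad T_{\infty,k}+1\lcx T_{\infty,k+1}.
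\end{equation*}
In particular, $\Var\cN_\infty(s)\le\Var\cN_\infty(s+1)$, and $\Var T_{\infty,k}$ is nondecreasing in $k$.
\end{corollary}

The two theorems also control the distance to the limit, with no unspecified constants.

\begin{corollary}\label{bounds}
If $0<s\le N<N'\le\infty$, then
\begin{equation}\label{W1}
W_1\left(\cN_N(s),\cN_{N'}(s)\right)\le\Var\cN_{N'}(s)-\Var\cN_N(s).
\end{equation}
If $1\le k<N<\infty$ and $G$ is a standard Gaussian variable independent of $T_{N,k}$, then
\begin{equation}\label{sandwich}
T_{N,k}\lcx T_{\infty,k}\lcx T_{N,k}+\sqrt{v(T_{N,k}/N)}\;G,\qquad v(t):=\frac{4}{\pi^2\beta}\log\sec\frac{\pi t}{2}.
\end{equation}
\end{corollary}

Here $v(t)\sim t^2/(2\beta)$ as $t\to0$. For $\beta=2$, $N'=\infty$ and $s\le N/2$, the right side of \eqref{W1} is
\begin{equation*}
\int_0^s\!\!\int_0^s\left(\frac{\sin^2(\pi(x-y))}{N^2\sin^2(\pi(x-y)/N)}-\frac{\sin^2(\pi(x-y))}{\pi^2(x-y)^2}\right)dx\,dy\le\left(1-\frac4{\pi^2}\right)\frac{s^2}{N^2},
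\end{equation*}
since $\csc^2y-y^{-2}$ increases on $(0,\pi/2]$. Thus for such intervals \eqref{W1} recovers the unitary rate of \cite{Cai} from the variance alone.

Known identities in law carry Theorem \ref{counts} over to the orthogonal group $\mathbb{O}_n$ and its components $\mathbb{SO}_n$ and $\mathbb{SO}_n^-$, of determinant $1$ and $-1$.

\begin{corollary}\label{groups}
Fix $s>0$. Each of the following counts increases in the convex order with $N>s$.
\begin{enumerate}
\item[(a)] The number of eigenangles $\theta$ with $|\theta-\frac\pi2|\le\frac{\pi s}{2N}$, for a uniformly distributed matrix in $\mathbb{SO}_{2N+1}$ or in $\mathbb{SO}^-_{2N+1}$.
\item[(b)] The number of eigenvalues $e^{i\theta}$ with $|\theta|<\frac{\pi s}{N}$, including a possible eigenvalue $1$, for a Haar distributed matrix in $\mathbb{O}_{N+1}$.
\end{enumerate}
\end{corollary}

The window in (a) is the bulk window of \cite{Cai}. For $\mathbb{SO}_{2N}$ and the symplectic group, the mean count in this window depends on $N$ in general, which excludes the convex order. The restriction to intervals in Theorem \ref{counts} cannot be removed: Section \ref{other} gives a counterexample with two intervals at $\beta=4$.

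\section{Proof of the Results}

\subsection{Intertwining of Operators}

The derivative of $g_\gamma$ is the Poisson kernel $(1-|\gamma|^2)|1-\gamma e^{2\pi ix}|^{-2}$. Hence $g_\gamma$ is strictly increasing. It fixes every integer and satisfies $g_\gamma(x+1)=g_\gamma(x)+1$. If $\gamma$ has law $\lambda_a$, the mean value property gives $\E g_\gamma(x)=x$. It follows that
\begin{equation}\label{basic}
X_n\text{ is strictly increasing},\qquad X_n(0)=0,\qquad X_n(1)=n,\qquad \E X_n(t)=nt,
\end{equation}
and that $(X_n(t)-nt)_{n\ge1}$ is a martingale for each $t$. Define
\begin{equation*}
\cP_a\varphi(x):=\int\varphi(g_\gamma(x))\,\lambda_a(d\gamma).
\end{equation*}
We first compute the kernel of this operator.

\begin{lemma}\label{kernel}
Let $a>0$, $b=a+1$, $0<x<1$ and $p=\pi x$. If $\gamma$ has law $\lambda_a$, then $q=\pi g_\gamma(x)$ has the density $\kappa(p,q)=h(p,q)J(p+q)$ on $(0,\pi)$, where
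\begin{equation*}
h(p,q)=c_a\sin^{a+1}p\,\sin^{a-1}q,\qquad J(\omega)=\int_\R\frac{dy}{(\cosh y-\cos\omega)^{b}},
\end{equation*}
and $c_a$ depends only on $a$. The function $J$ is smooth on $(0,2\pi)$ and satisfies
\begin{equation}\label{ode}
E(\omega):=\sin\omega\left(J''(\omega)-b^2J(\omega)\right)+2b\cos\omega\,J'(\omega)=0.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi+i\eta=i(1+\gamma)/(1-\gamma)$. This point of the upper half-plane has density proportional to $\eta^{a-1}(\xi^2+(1+\eta)^2)^{-b}$. By the definition of $g_\gamma$, the number $e^{iq}$ is a positive multiple of
\begin{equation*}
\frac{e^{ip}-\bar\gamma e^{-ip}}{1-\bar\gamma}=\cos p-(\xi-i\eta)\sin p .
\end{equation*}
Therefore $\xi=\cot p-\eta\cot q$. Write $\eta=e^y\sin q/\sin p$. Then
\begin{equation*}
d\xi\,d\eta=\frac{\eta^2}{\sin^2q}\,dq\,dy,\qquad \xi^2+(1+\eta)^2=\frac{2e^y\left(\cosh y-\cos(p+q)\right)}{\sin^2p}.
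\end{equation*}
Integrating over $y$ gives the density.

For \eqref{ode}, let $R=\cosh y-\cos\omega$. In the variables $(y,\omega)$ we have $\Delta R=R+2\cos\omega$ and $|\nabla R|^2=R(R+2\cos\omega)$. Hence
\begin{equation*}
\sin\omega\,\Delta R^{-b}=b^2\sin\omega\,R^{-b-1}(R+2\cos\omega)=b^2\sin\omega\,R^{-b}-2b\cos\omega\,\partial_\omega R^{-b}.
\end{equation*}
Integrate over $y\in\R$. All derivatives of $R^{-b}$ decay exponentially in $|y|$, so the term $\partial_y^2R^{-b}$ integrates to zero and we obtain \eqref{ode}.
\end{proof}

In the variable $p=\pi x$, define the differential operators
\begin{equation*}
\cL=\sin^2p\,\partial_p^2,\qquad \cB_a^\pm=a\,\partial_p\pm\sin p\cos p\,\partial_p^2 .
\end{equation*}
The first identity below is a form of the familiar fact that radial averaging in the hyperbolic plane commutes with the Laplacian. The second depends on the particular law $\lambda_a$.

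\begin{proposition}\label{intertwine}
For $a>0$ and $\varphi\in C^\infty(\R)$, the function $\cP_a\varphi$ is smooth on $\R\setminus\Z$, and there
\begin{equation*}
\cL\cP_a\varphi=\cP_a\cL\varphi,\qquad \cB_a^-\cP_a\varphi=\cP_a\cB_a^+\varphi .
\end{equation*}
\end{proposition}

\begin{proof}
All the operators commute with integer translations of $x$, so we may take $0<p<\pi$. We regard $\varphi$ as a function of $q\in[0,\pi]$. When $p$ ranges over a compact subset of $(0,\pi)$, the sum $p+q$ stays in a compact subset of $(0,2\pi)$. We may thus differentiate $\int_0^\pi\kappa(p,q)\varphi(q)\,dq$ under the integral sign.

Write $H=J''-b^2J$, with $H$, $J$ and $J'$ evaluated at $p+q$. Let a star denote the formal adjoint acting in the variable $q$. Direct differentiation gives
\begin{align*}
\cL\kappa&=h\left(\sin^2p\,H+b\sin2p\,J'+abJ\right),\\
\cL^*\kappa&=h\left(\sin^2q\,H+b\sin2q\,J'+abJ\right),\\
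\cB_a^-\kappa&=h\left(aJ'-\tfrac12\sin2p\,H-2b\cos^2p\,J'\right),\\
(\cB_a^+)^*\kappa&=h\left(aJ'+\tfrac12\sin2q\,H-2b\sin^2q\,J'\right).
\end{align*}
By the addition formulas and \eqref{ode},
\begin{equation*}
\cL\kappa-\cL^*\kappa=h\sin(p-q)E(p+q)=0,\qquad (\cB_a^+)^*\kappa-\cB_a^-\kappa=h\cos(p-q)E(p+q)=0 .
\end{equation*}
It remains to integrate by parts in $q$. The boundary terms for $\cL$ and for $\cB_a^+$ are
\begin{equation*}
\sin^2q\,\kappa\varphi'-\partial_q(\sin^2q\,\kappa)\varphi
\qquad\text{and}\qquad
\sin q\cos q\,\kappa\varphi'+\left[a\kappa-\partial_q(\sin q\cos q\,\kappa)\right]\varphi .
\end{equation*}
The square bracket equals $h(b\sin^2q\,J-\sin q\cos q\,J')$. Both boundary terms are therefore $O(\sin^aq)$, and they vanish at $q=0$ and $q=\pi$.
\end{proof}

We can now derive the equation for the phase. For $0<t<1$, set
\begin{equation*}
D(t,x):=\frac{2}{\pi\beta}\,\frac{\sin(\pi x)\sin(\pi(x-t))}{\sin(\pi t)},\qquad \mathcal{G}_n:=\partial_t+n\,\partial_x+D(t,x)\,\partial_x^2 .
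\end{equation*}
Fix $0<t_0<t_1<1$. Call a function $f$ on $[t_0,t_1]\times\R$ \textbf{admissible} if it is locally Lipschitz, it is smooth where $x\notin\Z$, the function $f(\cdot,j)$ is smooth for each $j\in\Z$, and $\sin(\pi x)\partial_x^2f$ is bounded on bounded subsets of $\{x\notin\Z\}$. By Lemma \ref{kernel} and induction, $\Prob(X_n(t)\in\Z)=0$ for $0<t<1$. Hence $\mathcal{G}_nf(t,X_n(t))$ is almost surely defined.

\begin{proposition}\label{pde}
For every $n\ge1$ and every admissible $f$,
\begin{equation}\label{weak}
\E f(t_1,X_n(t_1))-\E f(t_0,X_n(t_0))=\int_{t_0}^{t_1}\E\left[\mathcal{G}_nf(t,X_n(t))\right]dt .
\end{equation}
\end{proposition}

\begin{proof}
For a given $n$, it suffices to treat smooth $f$. Indeed, let $\chi$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For admissible $f$ and $0<\varepsilon<1/4$, put
\begin{equation*}
f_\varepsilon(t,x)=f(t,j)+\chi\left(\frac{x-j}{\varepsilon}\right)\left(f(t,x)-f(t,j)\right),\qquad |x-j|\le\tfrac12,\quad j\in\Z .
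\end{equation*}
These functions are smooth. Since $|f(t,x)-f(t,j)|\le C|x-j|$, the functions $f_\varepsilon$, $\partial_tf_\varepsilon$, $\partial_xf_\varepsilon$ and $\sin(\pi x)\partial_x^2f_\varepsilon$ are bounded on $[t_0,t_1]\times[0,n]$, uniformly in $\varepsilon$. Near any point with $x\notin\Z$, we have $f_\varepsilon=f$ for small $\varepsilon$. Dominated convergence transfers \eqref{weak} from $f_\varepsilon$ to $f$.

We now use induction on $n$. For $n=1$, the identity holds because $X_1(t)=t$ and $D(t,t)=0$. Assume it for $n$, let $f$ be smooth, and put
\begin{equation*}
a=\beta n/2,\qquad \tilde f(t,x)=f(t,x+t),\qquad F(t,\cdot)=\cP_a\tilde f(t,\cdot).
\end{equation*}
Then $\E f(t,X_{n+1}(t))=\E F(t,X_n(t))$.

The function $F$ is admissible. It is locally Lipschitz because $g_\gamma$ preserves each interval $[j,j+1]$ and $\E|g_\gamma(x)-g_\gamma(x')|=|x-x'|$. It is smooth where $x\notin\Z$ by Lemma \ref{kernel}, and $F(t,j)=\tilde f(t,j)$. Finally, Proposition \ref{intertwine} shows that $\cL F$ and $\cB_a^-F$ are locally bounded. Hence so are $\sin^2p\,\partial_p^2F$ and $\sin p\cos p\,\partial_p^2F$, and therefore $\sin p\,\partial_p^2F$.

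Expanding $\sin(\pi(x\mp t))$ gives
\begin{equation*}
n\partial_x+D(t,x)\partial_x^2=\frac{2\pi}{\beta}\left(\cot(\pi t)\cL+\cB_a^-\right),\qquad
n\partial_x+D(t,x+t)\partial_x^2=\frac{2\pi}{\beta}\left(\cot(\pi t)\cL+\cB_a^+\right).
\end{equation*}
By Proposition \ref{intertwine}, for $x\notin\Z$,
\begin{equation*}
\mathcal{G}_nF=\cP_a\left[\left(\partial_t+n\partial_x+D(t,x+t)\partial_x^2\right)\tilde f\,\right]=\cP_a\left[(\mathcal{G}_{n+1}f)(t,\cdot+t)\right].
\end{equation*}
Thus $\E[\mathcal{G}_nF(t,X_n(t))]=\E[\mathcal{G}_{n+1}f(t,X_{n+1}(t))]$, and \eqref{weak} for $(n,F)$ is \eqref{weak} for $(n+1,f)$.
\end{proof}

\subsection{Counting functions}

In view of \eqref{cx}, we study
\begin{equation*}
C_n(t,x):=\E\left(X_n(t)-x\right)_+,\qquad 0\le t\le1,\quad x\in\R .
\end{equation*}
By \eqref{basic}, this function is Lipschitz. Its distributional derivative $\partial_x^2C_n$ is the measure $dt\,\Prob(X_n(t)\in dx)$. The passage from \eqref{weak} to \eqref{dupire} below is the one behind Dupire's equation for option prices \cite{Dup}.

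\begin{lemma}\label{call}
In the sense of distributions on $(0,1)\times\R$,
\begin{equation}\label{dupire}
(\partial_t+n\partial_x)C_n=D\,\partial_x^2C_n .
\end{equation}
For integers $k\ge1$,
\begin{align}
\E\left(\cN_N(s)-k\right)_+&=C_N(s/N,k), &&0<s\le N<\infty,\label{countcall}\\
\E\left(\cN_N(s)-k\right)_+&=\E\left(s-T_{N,k}\right)_+, &&s>0,\quad 1\le N\le\infty.\label{palm}
\end{align}
\end{lemma}

\begin{proof}
Given $\phi\in C_c^\infty((0,1)\times\R)$, apply \eqref{weak} to $f(t,y)=\int(y-x)_+\phi(t,x)\,dx$, with $t_0$ near $0$ and $t_1$ near $1$. Since $\partial_y^2f=\phi$, we get
\begin{equation*}
0=\iint C_n\,(\partial_t\phi+n\partial_x\phi)\,dx\,dt+\int\E\left[(D\phi)(t,X_n(t))\right]dt ,
\end{equation*}
which is \eqref{dupire}.

Let $X=X_N(s/N)$. By Proposition \ref{phase}, $\cN_N(s)$ has the law of the number of points of $U+\Z$ in $(0,X]$. Given $X$, this number is $\lfloor X\rfloor$ or $\lfloor X\rfloor+1$, and its mean is $X$. The function $(\cdot-k)_+$ is affine between consecutive integers, so \eqref{countcall} follows.

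Finally, $(\cN_N(s)-k)_+$ counts the points of $(0,s]$ whose $k$th neighbour on the right is at most $s$. By the definition of the Palm distribution, its mean is $\int_0^s\Prob(T_{N,k}\le s-x)\,dx$. This is \eqref{palm}.
\end{proof}

Fix an integer $k\ge1$. The coefficient $D$ is negative on the strip $k<x<k+t$. To join the restrictions of all the $C_n$ to this strip, we stop the phase when it first reaches the level $k$. For $0<t\le1$, put
\begin{equation*}
\nu=\nu(t):=\min\{n\ge1:\ X_n(t)\ge k\},\qquad Y_t:=\nu t-\left(X_\nu(t)-k\right).
\end{equation*}
Every $g_\gamma$ is strictly increasing and fixes $k$. Hence
\begin{equation}\label{passage}
X_n(t)<k\ \text{ for }n<\nu,\qquad k\le X_\nu(t)<k+t,\qquad X_n(t)\ge k+t\ \text{ for }n>\nu .
\end{equation}
Optional stopping gives $t\,\E(\nu\wedge n)=\E X_{\nu\wedge n}(t)\le k+t$. Thus $\nu$ is almost surely finite, and letting $n\to\infty$ gives $\E Y_t=k$. By \eqref{passage},
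\begin{equation}\label{Yrange}
(\nu-1)t<Y_t\le\nu t,\qquad \{Y_t<Nt\}=\{X_N(t)>k\}\quad\text{for every }N\ge1 .
\end{equation}

\begin{proposition}\label{glue}
Let $V(t,m):=\E(m-Y_t)_+$ for $0<t\le1$ and $m\in\R$. Then $V(t,m)=0$ for $m\le0$, and for $n\ge1$,
\begin{equation}\label{VC}
V(t,m)=C_n(t,k+nt-m)\qquad\text{whenever }(n-1)t\le m\le nt .
\end{equation}
The function $V$ is locally Lipschitz, and as measures on $(0,1)\times\R$,
\begin{equation}\label{Veq}
\partial_tV=-\tfrac12\sigma^2\,\partial_m^2V,\qquad \partial_m^2V=dt\,\Prob(Y_t\in dm).
\end{equation}
\end{proposition}

\begin{proof}
The first assertion holds because $Y_t>0$. Let $(n-1)t\le m\le nt$, and consider the martingale $Z_j=X_j(t)-jt+m-k$. Then $Z_\nu=m-Y_t$, and the right side of \eqref{VC} is $\E(Z_n)_+$. By \eqref{passage} and \eqref{Yrange}, both $Z_n$ and $Z_\nu$ are negative on $\{\nu>n\}$, and both are nonnegative on $\{\nu<n\}$. On the latter event they have the same integral, by optional stopping. On $\{\nu=n\}$ they coincide. Hence $\E(Z_n)_+=\E(Z_\nu)_+$, which is \eqref{VC}.

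A compact subset of $(0,1]\times\R$ meets only finitely many of the rays $m=nt$, so $V$ is locally Lipschitz. The formula for $\partial_m^2V$ follows from the definition of $V$.

In the open sector $(n-1)t<m<nt$, put $r=m-(n-1)t$ and $x=k+nt-m=k+t-r$. Then
\begin{equation*}
D(t,x)=\frac{2}{\pi\beta}\,\frac{\sin(\pi(t-r))\sin(-\pi r)}{\sin(\pi t)}=-\tfrac12\sigma^2(t,m).
\end{equation*}
Under the affine change of variables $(t,x)\mapsto(t,m)$, equation \eqref{dupire} becomes the first identity in \eqref{Veq} on this sector. The identity is trivial for $m<0$. Neither side gives mass to a ray $m=nt$, because $\partial_tV$ is a locally bounded function and $\sigma$ vanishes on the rays. So the identity holds on all of $(0,1)\times\R$.
\end{proof}

\medbreak\noindent{\itshape Proof of Theorem \ref{counts}.}\enspace
By \eqref{Veq} we have $\partial_tV\le0$. Since $V$ is continuous, $t\mapsto V(t,s)$ is nonincreasing on $(0,1]$ for every $s$. For $s\le N<N'<\infty$, the identities \eqref{countcall} and \eqref{VC} give
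\begin{equation*}
\E\left(\cN_N(s)-k\right)_+=V(s/N,s)\le V(s/N',s)=\E\left(\cN_{N'}(s)-k\right)_+ .
\end{equation*}
This holds for every integer $k\ge1$. For $k\le0$ both expectations equal $s-k$. By \eqref{cx}, the theorem follows for finite $N'$.

As $N'\to\infty$, the count $\cN_{N'}(s)$ converges in law to $\cN_\infty(s)$. All these variables have mean $s$, so
\begin{equation}\label{limit}
\E\left(\cN_{N'}(s)-k\right)_+=s-\E\left(\cN_{N'}(s)\wedge k\right)\longrightarrow\E\left(\cN_\infty(s)-k\right)_+ .
\end{equation}
This gives the case $N'=\infty$. The stated consequences correspond to the convex functions $(1-x)_+$, $x^2$ and $e^{zx}$.\qed

\subsection{Spacings}

We use two standard results.
\begin{enumerate}
\item[(I)] \emph{Le Gall's criterion} \cite[Lemma IX.3.3]{RY}. If $Z$ is a continuous semimartingale on a compact time interval with $d\langle Z\rangle_u\le C|Z_u|\,du$, then its local time at $0$ vanishes.
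\item[(II)] \emph{The superposition principle} \cite[Theorem 2.6]{Fig}, \cite[Theorem 2.5]{Tre}. Let $\alpha(u,m)\ge0$ be bounded and Borel. Suppose that a weakly continuous family $(\mu_u)_{u_0\le u\le u_1}$ of probability measures on $\R$ solves $\partial_u\mu=\frac12\partial_m^2(\alpha\mu)$ in the sense of distributions. Then some weak solution of $dM=\sqrt{\alpha(u,M)}\,dB$ has law $\mu_u$ at each time $u$.
\end{enumerate}

The function $\sigma$ is continuous on $[0,1)\times\R$. The numerator in \eqref{sigma} is largest at $r=t/2$, and its derivative in $r$ is $\pi\sin(\pi(t-2r))$. Therefore
\begin{equation}\label{sigmabounds}
\sigma^2(t,m)\le\frac{2}{\pi\beta}\tan\frac{\pi t}{2},\qquad
\left|\sigma^2(t,m)-\sigma^2(t,m')\right|\le C_\varepsilon|m-m'|\quad\text{for }t\le1-\varepsilon .
\end{equation}
In particular, $|\sigma(t,m)-\sigma(t,m')|^2\le C_\varepsilon|m-m'|$ for $t\le1-\varepsilon$.

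\medbreak\noindent{\itshape Proof of Theorem \ref{martingale}.}\enspace
\emph{Step 1: the equation away from time $0$.} On $[\varepsilon,1]$, the coefficient of \eqref{sde} is bounded, continuous and $\frac12$-H\"older in space. By the Yamada--Watanabe theorem \cite[Chapter IX]{RY}, the equation has a pathwise unique strong solution there for any initial value, and uniqueness in law holds. If $M$ and $M'$ are two solutions with the same $B$, then (I) and Tanaka's formula show that $|M-M'|$ is its initial value plus a stochastic integral with bounded integrand. For integrable initial values we obtain
\begin{equation}\label{L1}
\E|M_u-M_u'|=\E|M_\varepsilon-M'_\varepsilon|,\qquad \varepsilon\le u\le1 .
\end{equation}

Let $\mu_u$ be the law of $Y_{1-u}$. The convex functions $V(t,\cdot)$ depend continuously on $t$, and their right derivatives are the distribution functions of the $Y_t$. Hence $\mu_u$ is weakly continuous on $[0,1)$. Differentiating \eqref{Veq} twice in $m$ gives
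\begin{equation*}
\partial_u\mu_u=\tfrac12\partial_m^2\left(\sigma^2(1-u,m)\mu_u\right).
\end{equation*}
Take the phases independent of $B$, and let $M^\varepsilon$ be the solution started from $Y_{1-\varepsilon}$ at time $\varepsilon$. By (II) and uniqueness in law, $M^\varepsilon_u$ has law $\mu_u$ for $\varepsilon\le u<1$.

\emph{Step 2: the start at time $0$.} For $t<1$ we have $X_n(t)<n$. Hence $\nu\ge k+1$, and $Y_t>kt$ by \eqref{Yrange}. Since $\E Y_t=k$,
\begin{equation*}
\E|Y_t-k|=2\,\E(k-Y_t)_+\le2k(1-t).
\end{equation*}
Let $\hat M^\varepsilon$ equal $k$ on $[0,\varepsilon]$ and solve \eqref{sde} afterwards. For $\delta<\varepsilon\le u\le1$, equation \eqref{L1} gives
\begin{equation*}
\E|\hat M^\varepsilon_u-M^\varepsilon_u|\le2k\varepsilon,\qquad \E|M^\delta_u-M^\varepsilon_u|\le4k\varepsilon ,
\end{equation*}
where the second bound uses that $M^\delta_\varepsilon$ and $M^\varepsilon_\varepsilon$ both have law $\mu_\varepsilon$. Thus $\hat M_1^\varepsilon$ is Cauchy in $L^1$ as $\varepsilon\to0$. By Doob's inequality, $\hat M^\varepsilon$ converges uniformly in probability to a continuous martingale $M$ on $[0,1]$, adapted to $B$, with $M_0=k$ and
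\begin{equation}\label{marginal}
M_u\overset{d}{=}Y_{1-u},\qquad 0\le u<1 .
\end{equation}
In particular $M\ge0$. The coefficient is bounded and continuous on each $[\delta,1]$, so $M$ solves \eqref{sde} there. Letting $\delta\to0$ shows that $\int_0^1\sigma^2(1-u,M_u)\,du=\langle M\rangle_1<\infty$ and that $M$ solves \eqref{sde} on $[0,1]$.

If $M'$ is another solution from $k$ with the same $B$, then $|M-M'|\wedge1$ is a supermartingale on each $[\delta,1]$, by Step 1. Its mean at time $\delta$ tends to $0$ with $\delta$, so $M'=M$.

\emph{Step 3: each line is crossed in one direction only.} For $N=k$ we have $\tau_k=0$ and $M_0=k=T_{k,k}$. Let $N>k$ and $Z_u=N(1-u)-M_u$. Since $Z_0>0\ge Z_1$, we have $0<\tau_N\le1$ and
\begin{equation}\label{online}
M_{\tau_N}=N(1-\tau_N).
\end{equation}
As $\sigma(t,Nt)=0$, the bound \eqref{sigmabounds} gives $d\langle Z\rangle_u\le C_\delta|Z_u|\,du$ on $[\delta,1]$. By (I) and Tanaka's formula,
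\begin{equation*}
d(Z_u)_+=-\mathbf{1}_{\{Z_u>0\}}\left(N\,du+dM_u\right)
\end{equation*}
on that interval. So $Z_+$ is a nonnegative supermartingale there, and it stays at $0$ once it reaches $0$. Since $\delta$ is arbitrary, almost surely $\{\tau_N\le u\}=\{M_u\ge N(1-u)\}$. Together with \eqref{online}, \eqref{marginal} and \eqref{Yrange}, this yields
\begin{equation}\label{crosslaw}
\Prob(M_{\tau_N}<Nt)=\Prob(\tau_N>1-t)=\Prob(Y_t<Nt)=\Prob(X_N(t)>k),\qquad 0<t<1 .
\end{equation}

\emph{Step 4: identification of the laws.} The function $f(t,x)=(x-k)_+$ is admissible. By \eqref{weak}, \eqref{countcall} and \eqref{palm},
\begin{equation*}
N\int_{t_0}^{t_1}\Prob(X_N(t)>k)\,dt=C_N(t_1,k)-C_N(t_0,k)=N\int_{t_0}^{t_1}\Prob(T_{N,k}<Nt)\,dt .
\end{equation*}
By \eqref{crosslaw}, the distribution functions of $M_{\tau_N}$ and $T_{N,k}$ agree almost everywhere on $[0,N]$. Both variables take their values in this interval, so they have the same law.

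The times $\tau_N$ increase with $N$. They tend to $1$ by \eqref{online}, since the paths of $M$ are bounded. By optional stopping, $(M_{\tau_N})$ is a martingale with limit $M_1$ in $L^1$. Then \eqref{palm} and \eqref{limit} give, for every $s>0$,
\begin{equation*}
\E(s-M_1)_+=\lim_{N\to\infty}\E(s-T_{N,k})_+=\E\left(\cN_\infty(s)-k\right)_+=\E(s-T_{\infty,k})_+ .
\end{equation*}
Hence $M_1$ has the law of $T_{\infty,k}$. The convex ordering follows from Jensen's inequality.

Finally, $\tau_N=1-M_{\tau_N}/N$ is determined by $M_{\tau_N}$. By the strong Markov property, given the past at time $\tau_N$ and $M_{\tau_N}=m$, the process continues as the solution of \eqref{sde} started from $m$ at time $1-m/N$. This rule does not involve $k$.\qed

\medbreak\noindent{\itshape Proof of Corollary \ref{length}.}\enspace
Every period of $\mathfrak{X}_N$ contains $N$ points, so $\cN_N(s)$ has the law of $N-\cN_N(N-s)$. The convex order is preserved by the map $x\mapsto N+1-x$. For $N>s$, Theorem \ref{counts} therefore gives
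\begin{equation*}
\cN_N(s)+1\overset{d}{=}N+1-\cN_N(N-s)\lcx N+1-\cN_{N+1}(N-s)\overset{d}{=}\cN_{N+1}(s+1).
\end{equation*}
The first assertion follows from \eqref{cx} and \eqref{limit}. By \eqref{palm}, it implies
\begin{equation*}
\E(s-T_{\infty,k})_+=\E\left(\cN_\infty(s)-k\right)_+\le\E\left(\cN_\infty(s+1)-k-1\right)_+=\E(s+1-T_{\infty,k+1})_+
\end{equation*}
for $s>0$. The inequality between the outer terms is trivial for $s\le0$. By Theorem \ref{martingale}, $T_{\infty,k}$ and $T_{\infty,k+1}-1$ both have mean $k$. The second assertion now follows from \eqref{cx}.\qed

\medbreak\noindent{\itshape Proof of Corollary \ref{bounds}.}\enspace
Let $d_j=\E(\cN_{N'}(s)-j)_+-\E(\cN_N(s)-j)_+$. Then $d_0=0$, and $d_j\ge0$ by Theorem \ref{counts}. The distance $W_1$ is the $L^1$ distance between distribution functions, and $2\sum_{j\ge1}(n-j)_+=n(n-1)$ for integers $n\ge0$. Hence
\begin{equation*}
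W_1\left(\cN_N(s),\cN_{N'}(s)\right)=\sum_{j\ge0}|d_j-d_{j+1}|\le2\sum_{j\ge1}d_j=\Var\cN_{N'}(s)-\Var\cN_N(s).
\end{equation*}

The lower bound in \eqref{sandwich} is part of Theorem \ref{martingale}. For the upper bound, \eqref{sigmabounds} and \eqref{online} give
\begin{equation*}
S:=\langle M\rangle_1-\langle M\rangle_{\tau_N}\le\int_0^{1-\tau_N}\frac{2}{\pi\beta}\tan\frac{\pi t}{2}\,dt=v(M_{\tau_N}/N)=:\bar S .
\end{equation*}
The variable $\bar S$ is integrable, because $T_{N,k}$ has a bounded density for $k<N$. By the Dambis--Dubins--Schwarz theorem, on an extended space we have $M_1=M_{\tau_N}+B'_S$. Here $B'$ is a Brownian motion in a filtration for which $M_{\tau_N}$ is measurable at time $0$ and $S$ is a stopping time. Optional stopping and Jensen's inequality give $M_1\lcx M_{\tau_N}+B'_{\bar S}$, which is the upper bound.\qed

\subsection{Other ensembles and other sets}\label{other}

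\medbreak\noindent{\itshape Proof of Corollary \ref{groups}.}\enspace
(a) We show that the count has the law of $\cN_N(s)$ with $\beta=2$. This is a case of the identities of Rains for power maps \cite{Rai}, and it can be checked directly as follows. By \cite[Proposition 3.9]{Mec}, the eigenangles in $(0,\pi)$ form a determinantal process. For $\mathbb{SO}_{2N+1}$, its kernel is the projection onto the orthonormal functions $\sqrt{2/\pi}\sin((j+\frac12)\theta)$, $0\le j<N$. For $\mathbb{SO}^-_{2N+1}$, the sines are replaced by cosines. The law of the count in a set $A$ is determined by the eigenvalues of the Gram matrix of these functions on $A$.

For the window in (a), the Gram matrix has entries $e_{j-l}\mp e_{j+l+1}$, where $e_n=\frac1\pi\int_A\cos(n\theta)\,d\theta$. We have $e_n=0$ for odd $n$, and
\begin{equation*}
e_{2n}=(-1)^n\frac{\sin(\pi ns/N)}{\pi n},\qquad e_0=\frac sN .
\end{equation*}
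Give the index $2i$ the new label $i$, and the index $2i+1$ the new label $-i-1$. The new labels are $N$ consecutive integers. After conjugation by a diagonal matrix of signs, the entry with labels $(i,i')$ is $\sin(\pi(i-i')s/N)/(\pi(i-i'))$. This is the Gram matrix for $\mathbb{U}_N$ on the arc $[-\pi s/N,\pi s/N]$, and Theorem \ref{counts} applies.

(b) On exactly one component of $\mathbb{O}_{N+1}$, every matrix has the eigenvalue $1$. Let $n_1$ be the number of eigenangles in $(0,\pi s/N)$ for a uniform matrix in that component, and let $n_0$ be the corresponding number for the other component. With $\beta=1$, a known identity (see \cite{BFM} and \cite[(3.7)]{FS}) states that
\begin{equation*}
(1+z)\,\E z^{\cN_N(s)}=\E z^{2n_1+1}+\E z^{2n_0}.
\end{equation*}
Half of the right side is the generating function of the count in (b). This count therefore has the law of $\cN_N(s)$ plus an independent Bernoulli variable with mean $1/2$. Adding an independent variable preserves the convex order, so Theorem \ref{counts} applies again.\qed

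\medskip
We finish with the counterexample for two intervals. Let $\beta=4$, and let $\rho_N(x)$ be the two-point correlation function of $\mathfrak{X}_N$ at distance $x\in(0,N)$. It satisfies $\int_0^N\rho_N=N-1$. Direct integration of the joint density gives
\begin{equation*}
\rho_2(x)=\frac43\sin^4\frac{\pi x}{2},\qquad
\rho_3(x)=\frac{256}{135}\sin^4\frac{\pi x}{3}\left(\cos^4\frac{\pi x}{3}+3\cos^2\frac{\pi x}{3}+\frac38\right).
\end{equation*}
Thus $\rho_2(1)=\frac43>\frac{19}{15}=\rho_3(1)$. For $N=2,3$, the number of points of $\mathfrak{X}_N$ in $[0,\varepsilon]\cup[1,1+\varepsilon]$ has mean $2\varepsilon$ and second factorial moment $2\rho_N(1)\varepsilon^2+o(\varepsilon^2)$. For small $\varepsilon$, its variance is therefore strictly smaller for $N=3$ than for $N=2$.

\end{document}
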